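# Diophantine Lower Bounds and Optimal Algorithms for Conservative Bandits with Checkpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conservative bandit algorithm must collect at least a fraction $1-\alpha$ of the cumulative mean reward of a baseline. Garcelon et al. (2020) proposed to check this only every $T$ steps, and showed that the extra regret vanishes once $T$ is about $\alpha^{-3}$. We determine how much checkpoints can save in linear bandits with an intercept, $d$ features and $K$ alternatives to the baseline. For almost every action set whose convex hull contains the baseline, the minimax regret over $n$ steps is

$$\widetilde\Theta\Big(\min\Big\{n,\ \sqrt n+\frac{1}{\alpha\,T^{K/d-1/2}}\Big\}\Big)$$

until $T\approx\alpha^{-2d/(2K+d)}$, and $\widetilde\Theta(\sqrt n)$ afterwards. The price of safety is governed by how nearly a nonnegative integer combination of the arms can cancel. The exponent $K/d-1/2$ becomes $1/2+1/d$ for stochastic contexts and $1/2$ for adversarial contexts, again with matching bounds.

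## 1 Introduction

A service that tests alternatives to its current price or dose may have to show, at regular reviews, that the tests have not cost too much. A loss between two reviews is tolerated if it is repaired in time. Conservative bandits with checkpoints model this situation, and the basic question is how the cost of safety depends on the time between reviews.

When the constraint is checked at every step, Wu et al. (2016) showed that it costs an additive regret of order $1/\alpha$ in multi-armed bandits. Their lower bound, related to that of Lattimore (2015), uses only the last step, so checkpoints do not help there. Kazerouni et al. (2017) treated contextual linear bandits, Yang et al. (2022) proved a lower bound of order $1/\alpha$ for linear bandits, and Deb et al. (2025) extended the upper bounds to nonlinear models. Garcelon et al. (2020) introduced checkpoints and the algorithm CLUCB2T, whose additive term is $\widetilde O(\alpha^{-2})$ until $T$ is about $\alpha^{-3}$. We know of no earlier lower bound that depends on $T$.

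Deviations from a baseline are known to offset each other. The safety tests of Kazerouni et al. (2017) and Cheng (2026) act on sums of feature vectors and so allow cancellation. Müller et al. (2025) obtain constant *expected* regret against a baseline that randomizes over all arms. Our constraint concerns the arms actually played and must hold with high probability, so the cancellation has to be achieved with whole numbers of pulls.

We show that this integrality determines the minimax regret. We first prove that CLUCB2T pays order $1/\alpha$ however sparse the checkpoints are. We then give an algorithm that explores along nearly closed loops of arms, and prove that no algorithm does better, up to logarithms. The dimension and the number of arms are treated as constants throughout.

## 2 Conservative Linear Bandits with Checkpoints

At time $t\le n$ the agent sees arms $x_1^t,\dots,x_K^t$ in the unit ball of $\mathbb R^d$ and the baseline $x_0^t=0$. It selects one of these vectors, $y_t$, and observes

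$$r_t=\tfrac12+\langle\theta,y_t\rangle+\eta_t,$$

where $\|\theta\|\le 1/2$ and the $\eta_t$ are independent standard Gaussians. This is the model of Garcelon et al. with features $(1,x)$, parameter $(1/2,\theta)$ and known baseline mean $1/2$.

Call $P_t=y_1+\dots+y_t$ the *position*. For $\alpha\in[0,1)$ and $T\le n$, the checkpoint constraint reads

$$\langle\theta,P_t\rangle\ge-\alpha t/2\qquad\text{for all } t\in\{T,2T,\dots\},\ t\le n. \tag{1}$$

The regret is $R(n)=\sum_t\max_a\langle\theta,x_a^t-y_t\rangle$. The *minimax regret* $R^\star$ is the infimum of all $R$ such that some agent, possibly randomized, satisfies (1) and $R(n)\le R$ with probability at least $1-\delta$ for every $\theta$. Always playing the baseline shows $R^\star\le n/2$.

We assume $\delta\le(5d)^{-2}$ and write $L=\log(2n/\delta)$. Positive constants $c,C,T_0$ may depend on the action sets, but never on $n,T,\alpha,\delta$. We use $0/0=0$ and $x/0=\infty$ for $x>0$. Except in Prop. 1(b), the baseline is interior.

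**Assumption 1.** There is a known $\omega\in(0,1]$ with $\max_{a\ge1}\langle u,x_a^t\rangle\ge\omega\|u\|$ for all $u$ and $t$.

**Action sets.** We study three models.

- *Fixed.* The arms are the columns of a $d\times K$ matrix $X$, where $K\ge d$ and any $d$ columns are linearly independent. Let $s\in(0,1]$ be the least singular value among the $d\times d$ submatrices. By Carathéodory's theorem, either Asm. 1 holds or $0$ lies outside the convex hull of the columns.
- *Stochastic.* The tuples $(x_a^t)_a$ are i.i.d. over time and independent of the noise. Each arm has a density at most $\overline p$, supported on $\{1/2\le\|x\|\le1\}$. The density of $x_1^t$ is at least $\underline p>0$ on this shell. An example is $\{\pm e_i\}$, uniformly rotated and scaled by a uniform factor in $[1/2,1]$.
- *Adversarial.* Here $K\ge2d$ and $\omega\le1/(4\sqrt d)$. The guarantee must hold against every rule that chooses sets satisfying Asm. 1 as a function of the past.

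**Limitations.** On fixed sets, the algorithm of Wu et al. (2016, Thm. 2) has regret $\widetilde O(\sqrt n+1/\alpha)$ without using checkpoints. The second term matters when $n\lesssim\alpha^{-2}$. In two cases checkpoints do not reduce it.

**Proposition 1.** *Let $C\le n\le c/\alpha^2$ and let $T\le n$ be arbitrary.*

*(a) Under Asm. 1, there is a $\theta$ for which CLUCB2T has regret at least $c\min\{n,1/\alpha\}$ with probability at least $4/5$.*

*(b) If the arms are fixed and $0$ lies outside their convex hull, then $R^\star\ge c\min\{n,1/\alpha\}$.*

Part (b) adapts the argument of Wu et al. Part (a) comes from the martingale bound in CLUCB2T, which charges about $\sqrt m$ for $m$ pulls even if their features sum to zero.

## 3 Conservative Exploration by Loops

All proofs are in Appendix A.

### 3.1 Loop-LinUCB

An *$(\ell,\rho,\lambda)$-loop* is a rule that can be started at any time and selects $\ell$ consecutive arms $z_1,\dots,z_\ell$, possibly including the baseline, such that

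$$\Big\|\sum_{j\le\ell}z_j\Big\|\le\rho,\qquad I+\sum_{j\le i}z_jz_j^\top\succeq\lambda iI\quad\text{for all } i\le\ell. \tag{2}$$

The first inequality may fail with conditional probability $\delta/(2n)$. The algorithm requires $\max\{3/\omega,2/\lambda\}\le\ell\le T$.

Let $V_t=I+\sum_{i\le t}y_iy_i^\top$ and $\widehat\theta_t=V_t^{-1}\sum_{i\le t}y_i(r_i-1/2)$. Define

$$\beta=\sqrt{2\log(2/\delta)+d\log(1+n)}+\tfrac12,\qquad w_m=\beta\sqrt{\frac{2}{\lambda m}},$$

$$h=\Big\lfloor\frac{\omega\ell}{3}\Big\rfloor,\qquad G=\frac{35\beta}{\sqrt{\lambda\omega^3}},\qquad W=\frac{2G\rho}{\alpha\sqrt\ell}.$$

**Algorithm 1 (Loop-LinUCB).**

1. *Wait or explore.* Suppose that no loop is running at time $t$ and that $k-1$ loops are complete. Let $\bar t=T\lceil t/T\rceil$. If $\bar t\ge W\sqrt k$ and $t+\ell-1\le\bar t$, start loop $k$. Otherwise play the baseline.
2. *Test.* After each of the first $h$ steps of a loop, test whether $\|\widehat\theta_t\|\ge9w_m/\omega$, where $m$ counts all loop steps so far. If so, abandon the loop, freeze $\bar\theta=\widehat\theta_t$ and $w=w_m$, and use step 3 from then on.
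3. *Exploit.* Play the arm maximizing $\langle\widehat\theta_{t-1},x\rangle+\beta\|x\|_{V_{t-1}^{-1}}$ over
$$\mathcal C_t=\big\{x_a^t:\ \langle\bar\theta,x_a^t\rangle\ge\max_{a'}\langle\bar\theta,x_{a'}^t\rangle-2w\big\}.$$

If $\|\theta\|$ is much larger than $1/\sqrt\ell$, the agent finds a profitable arm early enough to repair its loss before the checkpoint. Otherwise it closes the loop and loses only about $\rho/\sqrt\ell$. The initial wait pays for this amount.

### 3.2 Theoretical Analysis

**Theorem 1.** *Under Asm. 1, with probability at least $1-\delta$, Loop-LinUCB satisfies (1) and*

$$R(n)\le(4G+3\beta^2)\sqrt n+W\,\mathbf 1\{W>T\}+\frac{2GW}{\sqrt\ell}.$$

**Discussion on the closing error.** The price of safety is controlled by $\rho/\sqrt\ell$. Sampling arms from a mean-zero distribution gives $\rho\approx\sqrt\ell$, and hence the usual price $1/\alpha$. Any gain must come from closing the loop more precisely than a random walk does.

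## 4 The Optimal Price of Checkpoints

For fixed arms, write $|q|$ for the $\ell_1$ norm and define

$$\kappa(T)=\min\Big\{\frac{\|Xq\|}{\sqrt{|q|}}:\ q\in\mathbb Z_{\ge0}^K,\ 1\le|q|\le T\Big\}.$$

**Theorem 2.** *For every fixed action set satisfying Asm. 1 and every $T\ge T_0$,*

$$R^\star\le CL\big(\sqrt n+\kappa(T)/\alpha\big).$$

*If $\alpha T<\kappa(T)/\sqrt{2d}$ and $\delta\le(5d\log_2(4T))^{-2}$, then also*

$$R^\star\ge c\min\big\{n,\ \sqrt n+\kappa(T)/\alpha\big\}.$$

*The constants depend only on $K,d,\omega,s$.*

Our main result gives the rate of decay and the point at which safety becomes free.

**Theorem 3.** *Suppose Asm. 1 holds, and define $\gamma$ as follows.*

| Action sets | $\gamma$ |
|---|---|
| Fixed, for Lebesgue-almost every $X$ | $K/d-1/2$ |
| Stochastic | $1/2+1/d$ |
| Adversarial | $1/2$ |

*There are $C,T_0$ such that the following hold for $T_0\le T\le n$, with $\Lambda=CL^C$.*

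- *If $\alpha T^{\gamma+1}\ge\Lambda$, then $\omega\sqrt n/2\le R^\star\le\Lambda\sqrt n$.*
- *If $\alpha T^{\gamma+1}\le1/\Lambda$, then*
$$\Lambda^{-1}\le\frac{R^\star}{\min\{n,\ \sqrt n+1/(\alpha T^\gamma)\}}\le\Lambda.$$

*The last upper bound holds for every $\alpha$.*

The threshold $\alpha^{-3}$ of Garcelon et al. can thus be lowered to $\alpha^{-1/(\gamma+1)}$. It cannot be lowered further if it is to hold for all horizons. Just below it the price is still about $T$, which dominates $\sqrt n$ when $n\ll T^2$. For fixed sets, each additional arm *improves* the exponent, because it offers more ways to close a loop.

**Discussion on arithmetic.** Take $d=1$ and $X=(1,-1/\sqrt2)$. Then

$$\|Xq\|=\frac{|2q_1^2-q_2^2|}{2q_1+\sqrt2q_2}\ge\frac1{2|q|}.$$

The solutions of Pell's equation grow geometrically and attain this order, so $\kappa(T)\asymp T^{-3/2}$. Let $\alpha=\delta=1/n$ and $T\asymp n^b$ with $0<b\le1/3$. Thm. 2 gives $R^\star=\widetilde\Theta(n^{1-3b/2})$, whereas CLUCB2T has linear regret. For the nearby set $X=(1,-0.7)$ we have $\kappa(17)=0$. There, a constant checkpoint spacing allows regret $\widetilde O(\sqrt n)$ even with $\alpha=0$.

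**Discussion on exceptional sets.** It matters that pull counts cannot be negative. Let $X=(\xi_1,\xi_2,-1)$, with $\xi_i\in(0,1)$ and $1,\xi_1,\xi_2$ rationally independent, and let $\varphi$ be the golden ratio. Schmidt (1976) proved that $|q_1\xi_1+q_2\xi_2-q_3|\max\{q_1,q_2\}^\varphi$ takes arbitrarily small values on integer triples with $q_1,q_2>0$. Hence $\kappa(T)\le T^{-\varphi-1/2}$ infinitely often.

Roy (2014) proved that Schmidt's statement fails for every larger exponent. Replacing his pair by $(2\xi_1+\xi_2,\ \xi_1+\xi_2)$ modulo 1 extends the resulting lower bound to all nonzero $(q_1,q_2)\ge0$. So for each $\varepsilon>0$, some such $X$ has $\kappa(T)\ge cT^{-\varphi-1/2-\varepsilon}$ for all $T$. The worst exponent in this family is therefore $\varphi+1/2\approx2.118$, against the generic $5/2$.

## 5 Conclusion

When the baseline is interior, checkpoints reduce the price of safety polynomially in their spacing. The optimal rate is set by how precisely the agent can return its position to zero. Our results rely on an exactly linear model and known checkpoint times. Misspecified features, hidden checkpoints and the sharp dependence on $d$ and $K$ remain open.

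## Appendix A: Proofs

### Proof of Theorem 1

We use two results of Abbasi-Yadkori et al. (2011, Thm. 2 and Lemma 11). First, with probability at least $1-\delta/2$, we have $\|\widehat\theta_t-\theta\|_{V_t}\le\beta$ for all $t\le n$. Second, every sequence in the unit ball satisfies

$$\sum_{t\le N}\|y_t\|_{V_{t-1}^{-1}}^2\le2d\log(1+N). \tag{3}$$

We work on the event that the confidence bound holds and that every completed loop satisfies (2). It has probability at least $1-\delta$.

**Negative tests.** A complete loop adds at least $(\lambda\ell-1)I\succeq\lambda\ell I/2$ to the design matrix. Applying (2) to the current loop as well gives $V_t\succeq\lambda mI/2$ after $m$ loop steps. Hence $\|\widehat\theta_t-\theta\|\le w_m$, and a negative test implies $\|\theta\|\le10w_m/\omega$.

Write $m=j\ell+i$ with $1\le i\le\ell$. The latest test took place at count $j\ell+\min\{i,h\}\ge mh/\ell\ge\omega m/6$. Therefore

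$$\|\theta\|\le G/\sqrt m\qquad\text{if } m\ge1\text{ loop steps have produced no positive test.} \tag{4}$$

**A positive test.** In this case $\|\bar\theta-\theta\|\le w$ and $\|\theta\|\ge8w/\omega$. The set $\mathcal C_t$ then contains an optimal arm, and every $x\in\mathcal C_t$ satisfies

$$\langle\theta,x\rangle\ge\omega\|\theta\|-4w\ge\omega\|\theta\|/2.$$

The abandoned loop lost at most $h\|\theta\|\le\omega\ell\|\theta\|/3$ relative to the baseline. At least $\ell-h\ge2\ell/3$ steps remain until the next checkpoint, and they recover this loss. So the abandoned loop and the later steps together contribute a nonnegative amount to the left side of (1).

**Safety.** No loop straddles a checkpoint. If $k\ge1$ loops are complete at checkpoint $t$, then $t\ge W\sqrt k$. By (4), their total loss is at most $k\rho G/\sqrt{k\ell}=\alpha W\sqrt k/2\le\alpha t/2$. This proves (1).

**Regret.** Suppose there are $m$ loop steps in all. Each costs at most $2\|\theta\|\le1$, and the first $m-1$ produce no positive test. By (4) they cost at most $2G\sqrt n+1$ in total. By optimism, (3) and Cauchy–Schwarz, step 3 costs at most $2\beta\sqrt{2nd\log(1+n)}\le3\beta^2\sqrt n$.

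Each waiting step costs at most $\|\theta\|$. Let $k$ be the final number of completed loops. At most $W\sqrt{k+1}$ steps fail the first condition in step 1. A step that fails only the second condition follows a completed loop in the same period, and lies among the last $\ell-1$ steps of that period. There are at most $k\ell$ such steps.

If $k=0$, waiting therefore costs at most $W\mathbf 1\{W>T\}$. If $k\ge1$, then by (4) it costs at most

$$\frac{G}{\sqrt{k\ell}}\big(W\sqrt{k+1}+k\ell\big)\le\frac{2GW}{\sqrt\ell}+G\sqrt n.$$

Summing the three contributions and using $G\ge1$ proves the theorem. ∎

### Proof of Theorem 2

The first two lemmas hold for any mechanism that generates the action sets from the past without access to $\theta$. A *deviation* is a pull of an arm other than the baseline.

**Lemma 1.** *Stop the history just before the reward of deviation $M+1$, or at time $n$ if there is no such deviation. Every event $E$ determined by this history satisfies*

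$$\mathbb P_{\theta'}(E)\le e^{M\|\theta'-\theta\|^2/2}\sqrt{\mathbb P_\theta(E)}.$$

*Proof.* Let $g_t=\langle\theta'-\theta,y_t\rangle$, and let $\eta_t$ be the noise under $\theta$. The likelihood ratio of the stopped history is $D=\exp\sum(g_t\eta_t-g_t^2/2)$, with at most $M$ nonzero terms. Since $\exp\sum(2g_t\eta_t-2g_t^2)$ is a martingale of mean one, $\mathbb E_\theta D^2\le e^{M\|\theta'-\theta\|^2}$. Apply Cauchy–Schwarz to $\mathbb E_\theta[D\mathbf 1_E]$. ∎

As a first consequence,

$$R^\star\ge\omega\sqrt n/2. \tag{5}$$

Indeed, for one of $\theta=\pm e_1/(2\sqrt n)$, the event $\langle\theta,P_n\rangle\le0$ has $\mathbb P_0$-probability at least $1/2$. By Lemma 1 with $M=n$, its $\mathbb P_\theta$-probability is at least $e^{-1/4}/4>\delta$. On this event the regret is at least $\omega n\|\theta\|$.

The next lemma bounds how early a safe agent can begin to explore. Let $\tau$ be the first checkpoint by which it has deviated, with $\tau=\infty$ if there is none. When $\tau<\infty$, let $m$ be the number of deviations up to $\tau$, so that $1\le m\le T$.

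**Lemma 2.** *Let $\mathcal M$ be a finite set of positive integers and let $\kappa>0$. Suppose that, for every agent, the following has $\mathbb P_0$-probability at least $3/4$: either $\tau=\infty$, or some $M\in\mathcal M$ satisfies $m\le M$ and $\|P_\tau\|\ge\kappa\sqrt M$. If $\delta\le(5d|\mathcal M|)^{-2}$ and $\alpha T<\kappa/\sqrt d$, then*

$$R^\star\ge\frac\omega4\min\Big\{n,\frac{\kappa}{\alpha\sqrt d}\Big\}.$$

*Proof.* Let $t_0$ be the last checkpoint with $\alpha t_0<\kappa/\sqrt d$. It exists, and $2t_0\ge t_0+T\ge\min\{n,\kappa/(\alpha\sqrt d)\}$. Fix an agent that satisfies (1) with probability at least $1-\delta$ for every $\theta$. For $M\in\mathcal M$ and $v\in\{\pm e_1,\dots,\pm e_d\}$, let

$$E_{M,v}=\big\{\tau\le t_0,\ m\le M,\ \langle v,P_\tau\rangle\le-\kappa\sqrt{M/d}\big\}.$$

Take $\theta=v/(2\sqrt M)$. On $E_{M,v}$ we have $\langle\theta,P_\tau\rangle\le-\kappa/(2\sqrt d)<-\alpha\tau/2$, which violates (1). Hence $\mathbb P_\theta(E_{M,v})\le\delta$, and Lemma 1 gives $\mathbb P_0(E_{M,v})\le e^{1/8}\sqrt\delta$.

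By hypothesis, these events cover $\{\tau\le t_0\}$ up to a set of probability $1/4$. Thus

$$\mathbb P_0(\tau\le t_0)\le\tfrac14+2d|\mathcal M|e^{1/8}\sqrt\delta\le\tfrac34.$$

Baseline rewards carry no information about $\theta$. So for every $\theta$, with probability at least $1/4>\delta$, the agent plays only the baseline up to $t_0$. When $\|\theta\|=1/2$, this costs at least $\omega t_0/2$. ∎

**Lower bound.** We have $P_\tau=Xq$ for a count vector with $|q|=m$, so $\|P_\tau\|\ge\kappa(T)\sqrt m$. Take $\mathcal M=\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$, which has at most $\log_2(4T)$ elements. One of them lies in $[m,2m)$, so Lemma 2 applies with $\kappa=\kappa(T)/\sqrt2$. Combining it with (5) proves the claim.

**Lemma 3.** *Let $q\in\mathbb Z_{\ge0}^K$ and $\ell=|q|\ge1$. If $\|Xq\|\le s\ell/(2K)$, then $q_a$ pulls of each arm $a$ can be ordered into an $(\ell,\|Xq\|,s^3/(2K^2))$-loop.*

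*Proof.* Let $S$ index the $d$ largest entries of $q$, and let $\underline q$ be the smallest of these. Then $\|X_Sq_S\|\ge s\ell/K$, while the other columns contribute a vector of norm at most $K\underline q$. Hence $\underline q\ge s\ell/(2K^2)$.

Give the $j$-th copy of arm $a$ the label $j/q_a$, and play the copies in increasing order of label. If pull $i$ has label $u$, then $i\le u\ell$. By then each $a\in S$ has been played at least $uq_a-1\ge i\underline q/\ell-1$ times. Since $X_SX_S^\top\succeq s^2I$ and $s\le1$,

$$I+\sum_{j\le i}z_jz_j^\top\succeq\frac{is^2\underline q}{\ell}I\succeq\frac{is^3}{2K^2}I.\qquad∎$$

**Upper bound.** Since $0$ is interior to the hull, there is a probability vector $\pi$ with positive entries and $X\pi=0$. Rounding $T\pi$ down shows that $\kappa(T)\le K\sqrt{2/T}$ for $T\ge2K$. So for $T\ge T_0$, a minimizer $q$ in the definition of $\kappa(T)$ satisfies the hypothesis of Lemma 3.

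Let $\ell_0=\max\{3/\omega,4K^2/s^3\}$ and take $T_0\ge2\ell_0$. If $|q|<\ell_0$, replace $q$ by its least multiple of length at least $\ell_0$. This preserves the hypothesis, keeps $|q|\le T$, and multiplies $\|Xq\|/\sqrt{|q|}$ by at most $\sqrt{2\ell_0}$. Thm. 1 now applies with $G\le C\sqrt L$ and $W\le C\sqrt L\,\kappa(T)/\alpha$. ∎

### Proof of Theorem 3

In each model we establish two facts for $T\ge T_0$.

- **(U)** There is a loop with $T/4\le\ell\le T$, $\lambda\ge c/\log(1+T)$ and $\rho\le CL^CT^{1/2-\gamma}$.
- **(L)** The probabilistic hypothesis of Lemma 2 holds with $\mathcal M=\{T\}$ and $\kappa=cL^{-2}T^{-\gamma}$.

These facts suffice. By (U), $G\le CL$ and $W\le CL^C/(\alpha T^\gamma)$, so Thm. 1 and $R^\star\le n/2$ give the general upper bound. Now choose the constant in $\Lambda$ large enough. If $\alpha T^{\gamma+1}\ge\Lambda$, then $W\le T$ and $W/\sqrt\ell\le2\sqrt n$, so Thm. 1 and (5) give the first case. If $\alpha T^{\gamma+1}\le1/\Lambda$, then $\alpha T<\kappa/\sqrt d$, so Lemma 2 and (5) give the lower bound in the second case.

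**Fixed arms.** The following lemma uses the classical Borel–Cantelli and transference arguments (see Cassels 1957), arranged to produce nonnegative coefficients. Asm. 1 forces $K>d$.

**Lemma 4.** *Let $f(m)=m^{1-K/d}\log^{-2}(2+m)$. For almost every $X$ satisfying Asm. 1:*

*(a) $\|Xq\|\ge cf(|q|)$ for all nonzero $q\in\mathbb Z^K$.*

*(b) For every $T\ge T_0$, some $q\in\mathbb Z_{\ge0}^K$ has $T/4\le|q|\le T$ and $\|Xq\|\le CT^{1-K/d}\log^C(2+T)$.*

*Proof.* (a) Draw the columns independently and uniformly from the unit ball. Some entry of $q$ has $|q_a|\ge|q|/K$. Conditioning on the other columns gives

$$\mathbb P\big(\|Xq\|\le f(|q|)\big)\le\Big(\frac{Kf(|q|)}{|q|}\Big)^d\le\frac{K^d}{|q|^K\log^2(2+|q|)}.$$

There are $O(m^{K-1})$ integer vectors with $|q|=m$, so these probabilities are summable. Almost surely only finitely many of the events occur, and no nonzero $q$ has $Xq=0$. This proves (a).

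(b) For $1\le Q\le T$, consider the symmetric convex body

$$B_Q=\{z\in\mathbb R^K:\ |z|\le Q,\ \|Xz\|\le Q^{1-K/d}\}.$$

It contains the product of a Euclidean ball of radius $Q/(2\sqrt K)$ in $\ker X$ and one of radius $Q^{1-K/d}/(2\sqrt K)$ in $(\ker X)^\perp$. These spaces have dimensions $K-d$ and $d$, so $\operatorname{vol}B_Q\ge c$.

Let $\nu_i$ be the least $\nu$ such that $\nu B_Q$ contains $i$ linearly independent integer vectors. Since $f$ is decreasing, (a) gives $\nu_1\ge c\log^{-2}(2+T)$. Minkowski's second theorem states that $\nu_1\cdots\nu_K\operatorname{vol}B_Q\le2^K$. Hence $K\nu_K\le A:=C\log^{2K}(2+T)$, uniformly in $Q$, and we may take $A\ge1$.

Let $\pi$ be the positive probability vector with $X\pi=0$ used above. Set $Q=T\min_a\pi_a/(4A)$, which lies in $[1,T]$ for large $T$. Expand $T\pi/2$ in $K$ linearly independent integer vectors from $\nu_KB_Q$, and round the coefficients. This produces an integer vector $q\in T\pi/2+AB_Q$.

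We have $|q-T\pi/2|\le T\min_a\pi_a/4$. So $q$ is nonnegative and $T/4\le|q|\le T$. Finally, $\|Xq\|\le AQ^{1-K/d}$, which has the stated order. ∎

Part (a) gives (L), because $P_\tau=Xq$ with $1\le|q|\le T$. Part (b) and Lemma 3 give (U).

**Adversarial contexts.** For (L), the adversary offers $\{\pm e_i\}$ when $\|P_{t-1}\|\le1/2$ and $\{\pm e_i/4\}$ otherwise, repeating arms if $K>2d$. After any deviation, $\|P_t\|\ge1/4$. So we may take $\kappa=1/(4\sqrt T)$.

For (U), let $Z$ be the sum of the arms played so far in the current loop, and let $H=I+\sum z_jz_j^\top$ over the same arms. Asm. 1 allows the following rule, whose first case is the approachability step of Blackwell (1956).

- If $\|Z\|>1/\omega$, play an arm $z$ with $\langle Z,z\rangle\le-\omega\|Z\|$. This decreases $\|Z\|^2$ by at least $1$.
- Otherwise, let $u$ be a unit eigenvector for the least eigenvalue of $H$, and play an arm with $\langle u,z\rangle\ge\omega$. This increases $\|Z\|^2$ by at most $3/\omega$.

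Thus $\|Z\|\le2/\omega$ throughout. Since $\|Z\|^2\ge0$, at least $\omega i/4$ of the first $i$ steps are of the second kind. Each of these has $\|z\|_{H^{-1}}^2\ge\omega^2/\lambda_{\min}(H_i)$, where $H_i$ is the matrix after step $i$. By (3),

$$\lambda_{\min}(H_i)\ge\lambda_Ti,\qquad\lambda_T:=\frac{\omega^3}{8d\log(1+T)}.$$

The rule is therefore a $(T,2/\omega,\lambda_T)$-loop.

**Stochastic contexts.** Let $v_d$ be the volume of the unit ball. For (L), choose $\varrho=cT^{-1/d}\le1/2$ with $TK\overline pv_d\varrho^d\le1/4$. The first deviation moves the position to norm at least $1/2$. At each of the fewer than $T$ later steps up to $\tau$, the position $P_{t-1}$ is determined before the arms are drawn. The conditional probability that one of the $K$ arms lies within $\varrho$ of $-P_{t-1}$ is at most $K\overline pv_d\varrho^d$. With probability at least $3/4$ this never happens, and then $\|P_\tau\|\ge\varrho$. So we may take $\kappa=\varrho/\sqrt T$.

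For (U), run the preceding rule for $\lceil T/2\rceil$ steps, ending with $\|Z\|\le2/\omega$. Let $N=\lceil7/\omega\rceil$ and write $-Z=\|Z\|u$ with $\|u\|=1$. Take as targets $N$ copies of $(0.6+\|Z\|/N)u$ and $N$ copies of $-0.6u$. They sum to $-Z$, and their norms lie in $[0.6,0.9]$.

Split the remaining steps into $2N$ blocks of length at least $T/(8N)$, one for each target. In each block, play $x_1^t$ the first time it falls within $\varepsilon$ of the target, and play the baseline at all other steps. If $\varepsilon\le0.1$, a block misses its target with probability at most $\exp(-\underline pv_d\varepsilon^dT/(8N))$. For $\varepsilon=C(L/T)^{1/d}$, this is at most $\delta/(4Nn)$, and we obtain a $(T,2N\varepsilon,\lambda_T/2)$-loop.

If this value of $\varepsilon$ exceeds $0.1$, use the adversarial loop instead, whose error is $2/\omega\le3N\varepsilon$. In both cases (U) holds. ∎

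### Proof of Proposition 1

In part (a) set $c_0=1$. In part (b) choose a unit vector $u$ and $c_0\in(0,1]$ with $\langle u,x_a\rangle\ge c_0$ for all $a\ge1$. Let $M=\lceil(\alpha n/c_0+2)^2\rceil$. In the stated range of $n$, we have $4\le M\le n/4$ and $n/\sqrt M\ge c\min\{n,1/\alpha\}$.

**(a)** With probability at least $1-\delta$, the confidence sets of CLUCB2T contain the true parameter, so all its lower confidence bounds are at most $1$. Let $S$ be the set of earlier deviations and $m=|S|$. Substituting the baseline mean $1/2$ in its safe set shows that a further deviation requires

$$\max\Big\{\sum_{i\in S}\big(r_i-\tfrac12\big)-\psi,\ -\frac m2\Big\}\ge-\frac{\alpha\bar t}{2}-\frac12\ge-\alpha n-\frac12,$$

where $\psi\ge\sqrt{2m\log(3m^2/\delta)}$ is its martingale bound. At $m=M$, we have $\psi\ge3\sqrt M$.

Take $\|\theta\|=1/\sqrt M$, and realize the noises of successive deviations as an i.i.d. sequence. With probability at least $0.84$, the first $M$ of them sum to at most $\sqrt M$. The left side at $m=M$ is then at most $-\sqrt M\le-\alpha n-2$, so the algorithm never deviates again. With probability at least $0.84-\delta\ge4/5$, its regret is therefore at least $\omega(n-M)/\sqrt M$.

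**(b)** Let $t\ge n/2$ be the last checkpoint, let $\theta=u/(2\sqrt M)$, and let $E$ be the event of at least $M$ deviations by time $t$. Under $-\theta$, these deviations lose at least $c_0\sqrt M/2>\alpha t/2$. A safe agent thus has $\mathbb P_{-\theta}(E)\le\delta$, and Lemma 1 gives $\mathbb P_\theta(E)\le\sqrt{e\delta}<1/3$. Outside $E$, the regret under $\theta$ is at least $c_0(t-M)/(2\sqrt M)\ge c_0n/(8\sqrt M)$. ∎
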